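# The Tightest Convex Relaxation of a Mode Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex methods for tensor completion replace the rank of each matricization by a convex function that underestimates it on the tensor spectral ball, the set of tensors all of whose matricizations are contractions. We ask what the largest such function is. We show that, for tensors of fixed order, a semidefinite program computes it up to an additive error proportional to the smallest dimension of the tensor, however large the other dimensions are. The error is also bounded by a multiple of the trace norm, so the program is within a dimension-free factor of the envelope on the whole ball. Both the trace norm and the relaxation of Romera-Paredes and Pontil miss the envelope by polynomial factors. Finally, we prove that, unless P = NP, no polynomial time method improves our error bound by more than a constant factor.

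## 1 Introduction

Learning a tensor from a few linear measurements is a common task in computer vision, medical imaging and collaborative filtering, see [5, 9, 13]. The usual structural assumption is that the matricizations of the tensor have low rank, and the usual convex regularizer is the average of their trace norms. Its justification is a theorem of Fazel [4]: the trace norm is the convex envelope of the rank on the spectral unit ball of matrices.

For tensors, the corresponding domain is the set $\mathcal G_\infty$ on which every matricization has spectral norm at most one. Romera-Paredes and Pontil [12] proved that the tensor trace norm need not be tight there. They did so by relaxing each rank on a Euclidean ball instead. Thus both regularizers treat one mode at a time, and both first replace $\mathcal G_\infty$ by a larger set, on which the envelope depends only on singular values. This suggests the following question. *What is the convex envelope of the rank of one matricization on $\mathcal G_\infty$ itself?* The answer describes the best regularizer that any mode-by-mode construction can produce.

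For tensors of fixed order, we determine this envelope as precisely as polynomial time allows, up to a constant factor in the error. Our relaxation uses the matrix perspective technique of Bertsimas, Cory-Wright and Pauphilet [3], which is related to the variational form of the spectral $k$-support norm [1, 10]. Our contribution is the bound on its error, together with a matching lower bound.

The closest guarantees that we know are the rank bounds of Barvinok and Pataki [2, 11] and their extensions [8, 15]. They lose the square root of the number of scalar constraints. In our problem this is at least the order of the *largest* of the remaining dimensions, whereas we lose only the *smallest* dimension. We count constraints only on the large eigenvalues, and control the rest through the trace of the Hessian of a barrier. A similar division is used in matrix discrepancy theory, see [7]. It succeeds here because of the fact emphasized in [12], that all matricizations have the same Euclidean norm.

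In Section 2, we fix the notation and state the problem. In Section 3, we define the relaxation and bound its error. In Section 4, we show that the bound is optimal. In Section 5, we compare the three regularizers on explicit tensors, and in Section 6 we list some open questions.

## 2 Preliminaries

Let $N\ge2$, let $[N]=\{1,\dots,N\}$, and let $p_{\min}$ be the smallest of the dimensions $p_1,\dots,p_N$. The mode-$n$ matricization of $\mathcal W\in\mathbb R^{p_1\times\cdots\times p_N}$ is $W_{(n)}\in\mathbb R^{p_n\times J_n}$, where $J_n=\prod_{m\ne n}p_m$. We write $\|\cdot\|_2$, $\|\cdot\|_\infty$ and $\|\cdot\|_{\rm tr}$ for the Euclidean (Frobenius), spectral and trace norms, and $A^+$ for the pseudoinverse. All projections are orthogonal. We set
$$
\mathcal G_\infty=\{\mathcal W:\|W_{(m)}\|_\infty\le1\ \text{for all } m\in[N]\},\qquad R(\mathcal W)=\frac1N\sum_{n=1}^N\operatorname{rank}W_{(n)} .
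$$
The two known convex lower bounds for $R$ on $\mathcal G_\infty$ that we compare with are
$$
\|\mathcal W\|_{\rm tr}=\frac1N\sum_{n=1}^N\|W_{(n)}\|_{\rm tr},\qquad 
\Omega_\alpha(\mathcal W)=\frac1N\sum_{n=1}^N\omega^{**}_\alpha(\sigma(W_{(n)})),\quad \alpha=\sqrt{p_{\min}} .
$$
Here $A\mapsto\omega_\alpha^{**}(\sigma(A))$ is the convex envelope of the rank on the ball $\|A\|_2\le\alpha$, see [12].

We denote by $\rho_n$ the convex envelope of $\mathcal W\mapsto\operatorname{rank}W_{(n)}$ on $\mathcal G_\infty$. That is, $\rho_n(\mathcal W)$ is the least average mode-$n$ rank over all representations of $\mathcal W$ as a convex combination of points of $\mathcal G_\infty$. Since the rank is lower semicontinuous and $\mathcal G_\infty$ is compact, we also have
$$
\rho_n(\mathcal W)=\sup_S\{\langle S,W_{(n)}\rangle-\rho_n^*(S)\},\qquad \rho_n^*(S)=\max_{\mathcal X\in\mathcal G_\infty}\{\langle S,X_{(n)}\rangle-\operatorname{rank}X_{(n)}\}. \tag{1}
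$$

Fix a mode $n$ and identify $\mathcal W$ with the matrix $W=W_{(n)}$. A vector $y\in\mathbb R^{J_n}$ is a tensor on the remaining modes. For $m\neq n$, let $y^{[m]}$ be its matricization along mode $m$, and let $y^{[n]}$ be the column $y$ itself. In every case,
$$
\|y^{[m]}\|_2=\|y\|_2. \tag{2}
$$
Define linear maps $T_m$ on $J_n\times J_n$ matrices by $T_m(xy^\top)=x^{[m]}(y^{[m]})^\top$. They preserve symmetry, positive semidefiniteness and the trace. The map $T_n$ is the identity, and $T_m(W^\top W)=W_{(m)}W_{(m)}^\top$ for $m\ne n$. Hence $\mathcal W\in\mathcal G_\infty$ if and only if $T_m(W^\top W)\preceq I$ for all $m\in[N]$.

## 3 Semidefinite Relaxation

In this section, we define the relaxation, compare it with the known ones, and then bound its distance from $\rho_n$.

We call a triple $(W,\Theta,Q)$ *admissible* if
$$
\begin{pmatrix}\Theta&W\\W^\top&Q\end{pmatrix}\succeq0,\qquad \Theta\preceq I,\qquad T_m(Q)\preceq I\quad\text{for all } m\in[N].
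$$
The admissible triples form a compact convex set. We define
$$
\Phi_n(\mathcal W)=\min\big\{\max(\operatorname{tr}\Theta,\operatorname{tr}Q):(W,\Theta,Q)\text{ is admissible}\big\},\qquad \Phi=\frac1N\sum_{n=1}^N\Phi_n .
$$
These functions are convex. Appendix B shows that they can be evaluated in polynomial time on all of $\mathcal G_\infty$.

By the Schur complement criterion, the block inequality says that $\Theta\succeq0$, that the range of $\Theta$ contains the range of $W$, and that $Q\succeq W^\top\Theta^+W$. We may therefore always decrease $Q$ to $W^\top\Theta^+W$. Every admissible triple satisfies
$$
W^\top W\preceq W^\top\Theta^+W\preceq Q,\qquad \operatorname{tr}(W^\top\Theta^+W)\le p_{\min}. \tag{3}
$$
The first part follows from $\Theta\preceq I$, and it implies that $\mathcal W\in\mathcal G_\infty$. For the second part, $\operatorname{tr}Q=\operatorname{tr}T_m(Q)\le p_m$ when $m\ne n$, while $W^\top\Theta^+W$ is a contraction of rank at most $p_n$.

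**Proposition 1.** *Let $\mathcal W\in\mathcal G_\infty$ and $n\in[N]$. Then:*

*(a) $\|W_{(n)}\|_{\rm tr}\le\Phi_n(\mathcal W)\le\rho_n(\mathcal W)$;*

*(b) $\omega_\alpha^{**}(\sigma(W_{(n)}))\le\lceil\Phi_n(\mathcal W)\rceil$;*

*(c) if, for some $m\in[N]$, all nonzero singular values of $W_{(m)}$ equal one, then $\Phi_n(\mathcal W)=\operatorname{rank}W_{(n)}$.*

*Proof.* Let $P$ be the projection onto the range of $W$. The triple $(W,P,W^\top W)$ is admissible and $\|W\|_2^2\le\operatorname{rank}W$. Thus $\Phi_n$ underestimates the rank, and $\Phi_n\le\rho_n$ by convexity.

Now take an optimal triple with $Q=W^\top\Theta^+W$ and put $Y=\Theta^+W$. Then
$$
\|W\|_{\rm tr}\le\|\Theta^{1/2}\|_2\,\|\Theta^{1/2}Y\|_2=\sqrt{\operatorname{tr}\Theta\,\operatorname{tr}Q},
$$
which proves (a).

For (b), let $k=\lceil\Phi_n(\mathcal W)\rceil$. Since $0\preceq\Theta\preceq I$ and $\operatorname{tr}\Theta\le k$, the matrix $\Theta$ is a convex combination $\sum_j\pi_jP_j$ of projections of rank at most $k$. Then $W=\sum_j\pi_jP_jY$ and, by (3),
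$$
\sum_j\pi_j\|P_jY\|_2\le\Big(\sum_j\pi_j\|P_jY\|_2^2\Big)^{1/2}=\sqrt{\operatorname{tr}Q}\le\alpha .
$$
So $W$ is a convex combination of zero and of matrices with norm $\alpha$ and rank at most $k$. This gives (b).

In case (c), $T_m(W^\top W)$ is a projection. Since $Q\preceq\|\Theta^+\|_\infty W^\top W$, its range contains the range of the contraction $T_m(Q)$. Taking traces gives $\operatorname{tr}(W^\top\Theta^+W)\le\operatorname{tr}(W^\top W)$. All nonzero eigenvalues of $\Theta^+$ are at least one, so this forces $\Theta W=W$. Hence $\operatorname{tr}\Theta\ge\operatorname{rank}W$. ∎

Part (c) applies, in particular, to the tensors constructed in [12, Lemma 2].

The upper bound on $\rho_n$ rests on the next lemma. Let $c=8+4\sqrt N$. For a matrix $S$ and $\mu>0$, we define on the admissible triples the function
$$
F_\mu(X,\Theta,Q)=\langle S,X\rangle+8\|X\|_2^2-\operatorname{tr}\Theta-c\operatorname{tr}Q+\mu\sum_{m=1}^N\log\det(I-T_m(Q)),
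$$
with $\log0=-\infty$. We write $F_0$ for the same expression without the last term. The function $F_\mu$ is upper semicontinuous and finite at the origin, so it attains a finite maximum. The role of the convex term $8\|X\|_2^2$ is to outweigh the curvature of the barrier in many directions.

**Lemma 2.** *If $(X,\Theta,Q)$ maximizes $F_\mu$, then $\Theta$ has at most $4\sqrt N\operatorname{tr}Q$ eigenvalues in the open interval $(0,1)$.*

*Proof.* The function $F_\mu$ is strictly decreasing in $Q$, so $Q=X^\top\Theta^+X$. Put $Y=\Theta^+X$, so that $X=\Theta Y$ and $Q=Y^\top\Theta Y$. Put also $Z_m=I-T_m(Q)\succ0$ and $\Lambda_m=\mu Z_m^{-1}$. Let $E$ be the span of the eigenvectors of $\Theta$ with eigenvalues in $(0,1)$, and assume that $f=\dim E\geq1$.

First, let $u\in E$ be a unit vector and let $y=Y^\top u$. For small $|t|$, the triple
$$
\big(X,\ \Theta+tuu^\top,\ X^\top(\Theta+tuu^\top)^+X\big)
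$$
is admissible, and its last component has derivative $-yy^\top$ at $t=0$. The derivative of $F_\mu$ along this curve must vanish, that is,
$$
c\|y\|_2^2+\sum_{m=1}^N\|\Lambda_m^{1/2}y^{[m]}\|_2^2=1. \tag{4}
$$
In particular, $y\ne0$.

Next, let $\mathcal H$ be the space of symmetric matrices with range in $E$. Its dimension is $M=f(f+1)/2$. For $H\in\mathcal H$, set $B_m(H)=T_m(Y^\top HY)$, and define the quadratic forms
$$
a(H)=\|HY\|_2^2,\qquad b(H)=\sum_{m=1}^N\|\Lambda_m^{1/2}B_m(H)\|_2^2 .
$$
With $\Theta_t=\Theta+tH$, the triple $(\Theta_tY,\Theta_t,Y^\top\Theta_tY)$ is admissible for small $|t|$. The second derivative of $F_\mu$ along this line is nonpositive at $t=0$, so
$$
16\,a(H)\le\mu\sum_{m=1}^N\operatorname{tr}\big(Z_m^{-1}B_m(H)Z_m^{-1}B_m(H)\big). \tag{5}
$$

Let $\Pi_m$ be the spectral projection of $T_m(Q)$ for the eigenvalues larger than $1/2$. Its rank $h_m$ is at most $2\operatorname{tr}Q$. Hence the subspace
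$$
\mathcal L=\{H\in\mathcal H:\Pi_mB_m(H)\Pi_m=0\text{ for all }m\}
$$
satisfies
$$
M-\dim\mathcal L\le\sum_{m=1}^N\frac{h_m(h_m+1)}2\le\sum_{m=1}^Nh_m^2\le4N(\operatorname{tr}Q)^2. \tag{6}
$$
Take $H\in\mathcal L$, and write $B=B_m(H)$ in an eigenbasis of $Z_m$, with eigenvalues $z_k$. If $B_{kl}\ne0$, then $\max(z_k,z_l)\ge1/2$. Therefore
$$
\mu\sum_{k,l}\frac{B_{kl}^2}{z_kz_l}\le2\mu\sum_{k,l}B_{kl}^2\Big(\frac1{z_k}+\frac1{z_l}\Big)=4\|\Lambda_m^{1/2}B\|_2^2 .
$$
Summing over $m$ and using (5), we obtain
$$
b(H)\ge4\,a(H)\qquad\text{for all }H\in\mathcal L. \tag{7}
$$

We now show that (7) can hold on at most half of the dimensions of $\mathcal H$. Choose an orthonormal basis $u_1,\dots,u_f$ of $E$ which diagonalizes the form $u\mapsto\|Y^\top u\|_2^2$. The vectors $y_i=Y^\top u_i$ are then pairwise orthogonal and nonzero. The matrices $H_{ii}=u_iu_i^\top$ and $H_{ij}=u_iu_j^\top+u_ju_i^\top$, for $i<j$, form a basis of $\mathcal H$. This basis is orthogonal for the form $a$, and
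$$
a(H_{ii})=\|y_i\|_2^2,\qquad a(H_{ij})=\|y_i\|_2^2+\|y_j\|_2^2 .
$$
In particular, $a$ is positive definite. By (2) and (4), for all $i,j$,
$$
\sum_m\|\Lambda_m^{1/2}T_m(y_iy_j^\top)\|_2^2\le\sum_m\|\Lambda_m^{1/2}y_i^{[m]}\|_2^2\,\|y_j^{[m]}\|_2^2\le\|y_j\|_2^2 .
$$
Thus $b(H_{ii})\le a(H_{ii})$, and the triangle inequality gives
$$
b(H_{ij})\le(\|y_i\|_2+\|y_j\|_2)^2\le2a(H_{ij}).
$$
So the trace of $b$, with respect to the inner product defined by $a$, is at most $2M$. Since $b\geq 0$, inequality (7) shows that the same trace is at least $4\dim\mathcal L$. Hence $\dim\mathcal L\le M/2$, and (6) yields
$$
f^2/4\le M/2\le4N(\operatorname{tr}Q)^2. \qquad ∎
$$

Duality turns this property of maximizers into a bound at every point.

**Lemma 3.** *Every admissible triple $(W,\Theta,Q)$ satisfies*
$$
\rho_n(\mathcal W)\le\operatorname{tr}\Theta+c\operatorname{tr}Q-8\|W\|_2^2 .
$$

*Proof.* Fix $S$ and $\mu>0$, and let $(X,\hat\Theta,\hat Q)$ maximize $F_\mu$. By (3), $X$ is the matricization of a point of $\mathcal G_\infty$, and $\|X\|_2^2\le\operatorname{tr}\hat Q$. By Lemma 2,
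$$
\operatorname{rank}X\le\operatorname{rank}\hat\Theta\le\operatorname{tr}\hat\Theta+4\sqrt N\operatorname{tr}\hat Q\le\operatorname{tr}\hat\Theta+c\operatorname{tr}\hat Q-8\|X\|_2^2 .
$$
The barrier term is nonpositive. So, for every $t\in(0,1)$,
$$
\rho_n^*(S)\ge F_0(X,\hat\Theta,\hat Q)\ge F_\mu(X,\hat\Theta,\hat Q)\ge F_\mu(tW,t\Theta,tQ).
$$
The barrier is finite at the last triple. Letting first $\mu\to0$ and then $t\to1$, we get $\rho_n^*(S)\ge F_0(W,\Theta,Q)$. Substituting this into (1) proves the claim. ∎

Our main theorem follows from two choices of the triple.

**Theorem 4.** *For every $\mathcal W\in\mathcal G_\infty$ and $n\in[N]$,*
$$
0\le\rho_n(\mathcal W)-\Phi_n(\mathcal W)\le10\sqrt N\,\min\{p_{\min},\|W_{(n)}\|_{\rm tr}\}.
$$
*In particular, $\Phi_n\le\rho_n\le(1+10\sqrt N)\,\Phi_n$ on $\mathcal G_\infty$.*

*Proof.* The lower bound is in Proposition 1(a). Take an optimal triple with $Q=W^\top\Theta^+W$. Lemma 3 and (3) give $\rho_n(\mathcal W)\le\Phi_n(\mathcal W)+c\,p_{\min}$, and $c\le10\sqrt N$ because $N\ge2$.

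Next, apply Lemma 8 of Appendix A with $s=\sqrt c$, and apply Lemma 3 to the resulting triple. This gives
$$
\rho_n(\mathcal W)\le\Phi_n(\mathcal W)+2\sqrt c\,\|W\|_{\rm tr}+4\sqrt N\,\|W\|_2^2 .
$$
Since $c\le9N$ and $\|W\|_2^2\le\|W\|_{\rm tr}$, the error is at most $10\sqrt N\|W\|_{\rm tr}$. The last claim follows from Proposition 1(a). ∎

Thus, for fixed $N$, the ratio $\rho_n/\Phi_n$ tends to one whenever $\rho_n/\|W_{(n)}\|_{\rm tr}$ tends to infinity. The relaxation is asymptotically exact wherever the trace norm fails by an unbounded factor. We also record the consequences for the average rank.

**Corollary 5.** *(a) Let $\Psi=\frac1N\sum_n\Psi_n$, where each $\Psi_n$ is any convex lower bound for the mode-$n$ rank on $\mathcal G_\infty$. Then, on $\mathcal G_\infty$,*
$$
\Psi\le\Phi+10\sqrt N\min\{p_{\min},\|\cdot\|_{\rm tr}\}\le(1+10\sqrt N)\,\Phi .
$$
*(b) If $N\ge3$ and $p_1\ge p_2\ge\dots\ge p_N$, then the convex envelope $R^{**}$ of $R$ on $\mathcal G_\infty$ satisfies $\Phi\le R^{**}\le\Phi+7p_2$.*

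*Proof.* For (a), use $\Psi_n\le\rho_n$ and average Theorem 4 over $n$. For (b), the lower bound holds because $\Phi$ is convex and $\Phi\le R$. Moreover, $R(\mathcal W)\le\frac1N\operatorname{rank}W_{(1)}+p_2$. Hence $R^{**}\le\rho_1/N+p_2\le\Phi+(10/\sqrt N+1)p_2$. ∎

## 4 Optimality of the Error Bound

For matrices, Fazel's theorem and Proposition 1(a) give $\rho_n=\Phi_n=\|\cdot\|_{\rm tr}$. In this section, we show that from order three onward an error proportional to $p_{\min}$ is unavoidable, both for $\Phi_n$ and, unless P = NP, for any efficient method.

### 4.1 A Family of Tensors

Let $q,d\ge2$ and $Y_1,\dots,Y_q\in\mathbb R^{d\times \ell}$. For a symmetric $q\times q$ matrix $P$, put $\mathcal E(P)=\sum_{i,j}P_{ij}Y_iY_j^\top$. We assume that
$$
\mathcal E(I_q)=2I_d,\qquad\operatorname{tr}\mathcal E(P)=\kappa\operatorname{tr}P\ \text{ for all }P,\qquad\text{where }\kappa=2d/q. \tag{8}
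$$
For $A\in\mathbb R^{q\times q}$, let $\mathcal W[A]$ be the tensor of size $(q+d-1)\times d\times(\ell+d(d-1))$ whose slices along the first mode are
$$
\frac1{\sqrt d}\Big[\sum_jA_{ij}Y_j,\ 0,\dots,0\Big]\quad(i\in[q]),\qquad\frac1{\sqrt d}\,[\,0,\dots,I_d,\dots,0\,].
$$
Each slice consists of one block of width $\ell$ followed by $d-1$ square blocks. There are $d-1$ slices of the second kind, one for each square block. They use up almost all of the spectral constraint of the second mode.

We claim that
$$
\mathcal E(A^\top A)\preceq I\quad\Longrightarrow\quad\mathcal W[A]\in\mathcal G_\infty. \tag{9}
$$
Indeed, the Gram matrix of the second mode is $\frac1d\mathcal E(A^\top A)+\frac{d-1}dI\preceq I$. The first and third matricizations are block diagonal, up to permutations. In each of them, the block coming from the first $q$ slices has Euclidean norm at most one. The other block has orthogonal rows, of norm $1$ in the first mode and $d^{-1/2}$ in the third.

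When $N>3$, we replace the third index $k$ by the $N-2$ indices $(k,\dots,k)$ and set all other entries to zero. The first two Gram matrices do not change, and each of the others is the diagonal part of the former third one. So (9) still holds. We then regard modes $3,\dots,N$ together as the column index of the slices.

**Lemma 6.** *Let $\mathcal W=\mathcal W[I/2]$ and $r=d-1+q/2$. Let $\Delta$ be the minimum of $\|\mathcal E(P)^{1/2}-I\|_2^2$ over all projections $P$. Then*
$$
\Phi_1(\mathcal W)\le r,\qquad\rho_1(\mathcal W)\ge r+\Delta/\kappa .
$$
*Moreover, if $\Delta=0$, then $\rho_1(\mathcal W)=r$.*

*Proof.* Let $V$ be the first matricization of $\mathcal W[I/\sqrt2]$, which lies in $\mathcal G_\infty$ by (9). Let $\Theta=\frac12I_q\oplus I_{d-1}$. Then $W=\Theta^{1/2}V$, so $(W,\Theta,V^\top V)$ is admissible. Its two traces are $r$ and $d\le r$, which proves the first inequality.

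For the second, write $\mathcal W$ as a convex combination, with positive weights, of tensors $\mathcal X\in\mathcal G_\infty$. The last $d-1$ rows of $W_{(1)}$ are orthonormal, and all rows of each $X_{(1)}$ have norm at most one. By strict convexity of the Euclidean ball, each $X_{(1)}$ has the same last $d-1$ rows as $W_{(1)}$. Since $X_{(1)}$ is a contraction, its other rows are orthogonal to these.

For $i\in[q]$, let $U_i$ be $\sqrt d$ times the first block of the $i$-th slice of $\mathcal X$. The constraint on the second mode gives $\sum_iU_iU_i^\top\preceq I$. Let $P$ be the projection onto the column space of the $q\times d\ell$ matrix whose rows are the vectorized $U_i$. Then
$$
\operatorname{rank}X_{(1)}\ge d-1+\operatorname{tr}P .
$$
Put $\tilde Y_i=\sum_jP_{ij}Y_j$. The duality between the trace norm and the spectral norm gives
$$
\sum_i\langle Y_i,U_i\rangle=\sum_i\langle\tilde Y_i,U_i\rangle\le\|[\tilde Y_1,\dots,\tilde Y_q]\|_{\rm tr}=\operatorname{tr}\mathcal E(P)^{1/2}\le\frac{\kappa\operatorname{tr}P+d-\Delta}2 ,
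$$
where the last step comes from expanding $\|\mathcal E(P)^{1/2}-I\|_2^2\ge\Delta$. The average of $U_i$ over the convex combination is $Y_i/2$. So the left hand side has average $\frac12\operatorname{tr}\mathcal E(I)=d$. Consequently, the average of $\operatorname{tr}P$ is at least $(d+\Delta)/\kappa=q/2+\Delta/\kappa$, as required.

Finally, if $\mathcal E(P)=I$ for a projection $P$, then also $\mathcal E(I-P)=I$. By (9), $\mathcal W=\frac12\mathcal W[P]+\frac12\mathcal W[I-P]$ is a convex combination of points of $\mathcal G_\infty$, and their average mode-1 rank is at most $r$. ∎

### 4.2 Hardness of Approximation

An instance of *(3,2-2) Set Splitting* is a list of four-element subsets of $[\nu]$, in which each element occurs at most three times. A vector $x\in\{0,1\}^\nu$ satisfies a set $C$ if $\sum_{i\in C}x_i=2$. We use the following result of Spielman and Zhang [14, Lemma 3.2], who applied it to Weaver's discrepancy problem.

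*There is a constant $\gamma>0$ such that it is NP-hard to distinguish instances in which some $x$ satisfies all sets from instances in which every $x$ leaves at least a fraction $\gamma$ of the sets unsatisfied.*

**Theorem 7.** *There is an absolute constant $\varepsilon>0$ such that the following holds for every fixed $N\ge3$.*

*(a) For every $d\ge2$, there is a format with $p_{\min}=d$ and a tensor $\mathcal W\in\mathcal G_\infty$ such that $\rho_1(\mathcal W)-\Phi_1(\mathcal W)\ge p_{\min}/12$.*

*(b) Given a rational tensor $\mathcal W\in\mathcal G_\infty$ and a positive integer $r\le2p_{\min}$, it is NP-hard to distinguish $\rho_1(\mathcal W)=r$ from $\rho_1(\mathcal W)\ge r+\varepsilon p_{\min}$.*

*Proof.* For (a), take $q=d$, $\ell=1$ and $Y_i=\sqrt2\,e_i$, where $e_i$ is the $i$-th coordinate vector. Then $\mathcal E(P)=2P$, $\kappa=2$ and $\Delta=(\sqrt2-1)^2d>d/6$. The claim follows from Lemma 6.

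For (b), take an instance in which element $i$ occurs $g_i\in\{1,2,3\}$ times, after deleting unused elements. There are at least $\nu/4$ sets. Replacing the instance by $5\nu$ disjoint copies, we may assume that $5\nu$ is a perfect square.

Give each element $i$ a twin $i'$, with $i''=i$, and let $q=2\nu$. Consider the following linear forms in $z\in\mathbb R^q$:

- for each set $C$, two copies of $\frac12\sum_{i\in C}z_i$ and two copies of $\frac12\sum_{i\in C}z_{i'}$;
- for each $i\in[\nu]$, $3-g_i$ copies of $z_i+z_{i'}$.

There are $3\nu$ forms, which we call $L_1,\dots,L_{3\nu}$. Their sum is three times the sum of all coordinates. Writing $z$ for the diagonal of $P$, we define
$$
\mathcal E(P)=\big(P+\operatorname{diag}((z_{i'})_i)\big)\oplus\operatorname{diag}\big(L_1(z),\dots,L_{3\nu}(z)\big).
$$
Then (8) holds with $d=5\nu$ and $\kappa=5$.

This map can be written as $\mathcal E(P)=\sum_kK_kPK_k^\top$ with $O(\nu)$ rational matrices $K_k$. The term $P$ uses the inclusion of $\mathbb R^q$ in $\mathbb R^d$. A term $z_i$ in diagonal position $j$ uses $e_je_i^\top$, and a term $z_i/2$ uses two copies of $\frac12e_je_i^\top$. Letting $Y_i$ have columns $K_ke_i$ puts $\mathcal E$ in the form of Section 4.1. The tensor $\mathcal W=\mathcal W[I/2]$ is rational and can be built in polynomial time. It has $p_{\min}=5\nu$ and $r=6\nu-1$.

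Suppose that $x$ satisfies all sets. The diagonal projection with $z_i=x_i$ and $z_{i'}=1-x_i$ has $\mathcal E(P)=I$, so $\rho_1(\mathcal W)=r$.

Suppose instead that every $x$ leaves a fraction $\gamma$ of the sets unsatisfied. Let $P$ attain $\Delta$ and put $\eta=\|\mathcal E(P)-I\|_2$. Since $0\preceq\mathcal E(P)\preceq2I$, we have $\eta^2\le(1+\sqrt2)^2\Delta\le6\Delta$. Round the diagonal $z$ of $P$ to a nearest vector $x\in\{0,1\}^q$. Since $P^2=P$,
$$
\|x-z\|_2^2\le\sum_iz_i(1-z_i)=\sum_{i\ne j}P_{ij}^2\le\eta^2 .
$$
Write $L_C(z)=\frac12\sum_{i\in C}z_i$. Then $\sum_C(L_C(z)-1)^2\le\eta^2$. The Cauchy–Schwarz inequality and $g_i\le3$ give $\sum_CL_C(x-z)^2\le3\eta^2$. Each set unsatisfied by $x$ has $|L_C(x)-1|\ge1/2$. Hence
$$
\frac{\gamma\nu}{16}\le\sum_C(L_C(x)-1)^2\le(1+\sqrt3)^2\eta^2\le48\Delta .
$$
Lemma 6 now gives $\rho_1(\mathcal W)\ge r+\varepsilon p_{\min}$ with $\varepsilon=\gamma/19200$. ∎

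Since $r\le2p_{\min}$, it is also NP-hard to approximate $\rho_1$ from below within any factor smaller than $1+\varepsilon/2$. So the constant factor in Theorem 4 cannot be replaced by an approximation scheme, unless P = NP.

## 5 Examples

We now check that neither of the earlier regularizers has the guarantees of Section 3. For $s\le t$, let $\mathcal M^{s,t}$ be the $st\times s\times t$ tensor whose nonzero entries are $\mathcal M_{(j,k),j,k}=t^{-1/2}$, for $j\in[s]$ and $k\in[t]$. Its three Gram matrices are $t^{-1}I_{st}$, $I_s$ and $(s/t)I_t$. After padding with zeros to any larger format, it lies in $\mathcal G_\infty$. By Proposition 1(c), at this tensor
$$
\Phi=R^{**}=R=(st+s+t)/3 .
$$

### 5.1 Equal Dimensions

Place $\mathcal M^{1,p}$ in $\mathbb R^{p\times p\times p}$. Each matricization has trace norm at most $\sqrt p=\alpha$, so it is a convex combination of zero and of rank one matrices of norm $\alpha$. Therefore
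$$
\Phi=\frac{2p+1}3,\qquad\|\cdot\|_{\rm tr}=\frac{2\sqrt p+1}3,\qquad\Omega_\alpha\le1 .
$$
The earlier regularizers lose factors of order $\sqrt p$ and $p$ at the same tensor, in contrast with Corollary 5(a).

### 5.2 One Long Mode

Let $p$ be even, and place $\mathcal M^{p/2,p/2}$ in $\mathbb R^{p^2\times p\times p}$. Here $R^{**}=R\ge p^2/12$, while the trace norm is $O(p^{3/2})$. The tensor has Euclidean norm $\alpha/\sqrt2$, so $\Omega_\alpha\le R/\sqrt2$ by convexity. Both regularizers thus miss the envelope of the average rank by an amount of order $p^2$. By Corollary 5(b), $\Phi$ is within $7p$ of that envelope at every point of $\mathcal G_\infty$ in this format.

## 6 Conclusion

We proved an analogue of Fazel's theorem for the rank of a matricization on the tensor spectral ball. For fixed order, the envelope equals an explicit semidefinite program up to an error of order $\min\{p_{\min},\|W_{(n)}\|_{\rm tr}\}$. Reducing this error by more than a constant factor is NP-hard.

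Several questions remain. We do not know whether the factor $\sqrt N$ is necessary. Our hard instances lie on the boundary of $\mathcal G_\infty$, so better approximations may exist well inside it. Finally, our results concern tightness only. The estimation error of $\Phi$ as a regularizer, and first order methods which avoid forming the matrix $Q$, remain to be studied.

## Appendix

### A An Auxiliary Lemma

**Lemma 8.** *If $(W,\Theta,Q)$ is admissible and $s>0$, then there is an admissible triple $(W,\Theta',Q')$ with*
$$
\operatorname{tr}\Theta'\le\operatorname{tr}\Theta+s\|W\|_{\rm tr},\qquad\operatorname{tr}Q'\le\|W\|_2^2+\|W\|_{\rm tr}/s .
$$

*Proof.* Put $\Sigma=s(WW^\top)^{1/2}$ and $D=(I-\Theta)^{1/2}$, and define
$$
\Theta'=I-D(I+D\Sigma D)^{-1}D,\qquad Q'=W^\top(\Theta')^+W .
$$
Clearly $\Theta'\preceq I$. For $A\succeq0$ we have $I-A\preceq(I+A)^{-1}\preceq I$, so
$$
\Theta\preceq\Theta'\preceq\Theta+D^2\Sigma D^2 .
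$$
The right inequality gives the bound on $\operatorname{tr}\Theta'$. The left one shows that $(W,\Theta',Q)$ is admissible, and hence so is $(W,\Theta',Q')$.

If $D$ is invertible, then $I-\Theta'=(D^{-2}+\Sigma)^{-1}\preceq(I+\Sigma)^{-1}$. By continuity, $\Theta'\succeq\Theta'':=\Sigma(I+\Sigma)^{-1}$ in all cases. The range of $\Theta''$ equals that of $W$, so the Schur complement criterion gives $Q'\preceq W^\top(\Theta'')^+W$. The trace of the last matrix is $\sum_i(\sigma_i^2+\sigma_i/s)$, where the $\sigma_i$ are the singular values of $W$. ∎

### B Computation of the Relaxation

On the boundary of $\mathcal G_\infty$, the program defining $\Phi_n$ has no strictly feasible point. Its tractability therefore needs a short argument.

**Proposition 9.** *For rational $\mathcal W\in\mathcal G_\infty$ and rational $\xi\in(0,1)$, the value $\Phi_n(\mathcal W)$ can be computed within $\xi$ in time polynomial in the input size.*

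*Proof.* Put $D_m=I-T_m(W^\top W)\succeq0$ and $\beta=2p_n/\xi$. Consider the convex function and the convex set
$$
g(\Gamma)=\max\{\operatorname{tr}(I+\Gamma)^{-1},\ \operatorname{tr}(W^\top(I+\Gamma)W)\},
$$
$$
\mathcal K=\{\Gamma:0\preceq\Gamma\preceq\beta I,\ T_m(W^\top\Gamma W)\preceq D_m\text{ for all }m\}.
$$
Each $\Gamma\in\mathcal K$ gives an admissible triple with $\Theta=(I+\Gamma)^{-1}$ and value $g(\Gamma)$. Conversely, raising the eigenvalues of an optimal $\Theta$ to at least $1/(1+\beta)$ gives a point of $\mathcal K$ with $g\le\Phi_n(\mathcal W)+\xi/2$. It therefore suffices to minimize $g$ on $\mathcal K$ within $\xi/2$.

Let $L$ be the space of vectors $u$ such that, for every $m$, the columns of $(W^\top u)^{[m]}$ lie in the range of $D_m$. Its projection $P_L$ is rational and can be found by Gaussian elimination. Every $\Gamma\in\mathcal K$ has range in $L$, as one sees by applying the constraints to each term of its spectral decomposition. If $L=\{0\}$, there is nothing to compute.

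Otherwise, let $\delta\in(0,1]$ be a lower bound, of polynomial bit size, on the nonzero eigenvalues of the rational matrices $D_m$. If $0\preceq\Gamma\preceq\delta P_L$, then $T_m(W^\top\Gamma W)$ has norm at most $\delta$ and range inside that of $D_m$. Hence $\Gamma\in\mathcal K$. So, within the space of symmetric matrices with range in $L$, the bounded set $\mathcal K$ contains the ball of radius $\delta/2$ centered at $\delta P_L/2$. Membership in $\mathcal K$ and the Lipschitz function $g$ can both be computed exactly in polynomial time. The ellipsoid method [6, Section 4.3] completes the proof. ∎
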